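# Shared Low-Rank Adaptation That No Group Wants to Leave: Logarithmically Many Extra Columns Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized RLHF with shared Low-Rank Adaptation (LoRA), $N$ users build their reward models on one common factor with $k$ columns. A group holding a $j/k$ share of the users could leave and train its own factor with $j$ columns, using no more parameters per user. We ask how wide the common factor must be so that no such group can make all of its members better off. We prove that $k+O(\log k)$ columns always suffice, for any dimension, any number of users and arbitrary ground-truth updates. General results on committee selection give $6.24k$. A local search achieves our guarantee up to an additive error $\epsilon$, in time polynomial in the input size and $1/\epsilon$. The main tool is a dimension-free trace inequality for projectors, proved by entropy dissipation. For every $k\ge3$, some instance needs more than $k$ columns.

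## 1 Introduction

Personalized Reinforcement Learning from Human Feedback (RLHF) fits one reward model per user from few comparisons. Liu et al. (2025) pool the data with `P-ShareLoRA`, which writes the update of user $i$ as $BW_i$ with a common factor $B\in\mathbb R^{d_1\times k}$. Their analysis targets $B^\diamond$, the top-$k$ left singular space of the aggregated true updates. Its cost per user is governed by the parameter count $d_1k/N+d_2k$. Its individual guarantee contains a bias $b_i$, the squared distance from the true update of user $i$ to the updates that $B^\diamond$ can express.

These two quantities give users a reason to leave. A group of at least $jN/k$ users, with $j\le k$, can run the same method at rank $j$ with a count of at most $d_1k/N+d_2j$. Leaving therefore costs them nothing by this measure, and it may remove their bias. For example, suppose one user has update $\sqrt N[e_1,\dots,e_k]$ and all others have update $e_{k+1}e_1^\top$. Then $B^\diamond$ gives $N-1$ users nothing, although a single column would fit them exactly.

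We ask: *how many columns does a shared factor need so that no group of share $j/k$ unanimously prefers some factor with $j$ columns?* In cooperative game theory this requirement is called core stability. When columns are picked from a fixed menu, it can require almost $2k$ of them (Jiang et al., 2020). We show that the freedom to rotate the factor removes nearly all of this overhead. Our contributions are as follows.

- We prove that $k+O(\log k)$ columns suffice, with no assumption on diversity, norms or spectral gaps (Theorem 1). For linear rewards with Gaussian features, the guarantee also holds for log-likelihood and prediction accuracy (Corollary 1).
- We give a local search, `Core-ShareLoRA`, that finds such a factor up to error $\epsilon$ in time polynomial in $N$, $d_1$ and $1/\epsilon$ (Theorem 2).
- We prove a trace inequality that limits how strongly a reweighting of the users can couple a subspace to its complement (Theorem 3). This is the source of the logarithmic overhead.

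The overhead cannot be zero (Proposition 1). We do not determine whether it is bounded by a constant.

## 2 Related Works

**Shared subspaces and fairness.** Liu et al. (2025) bound value gaps for shared LoRA but do not consider groups that leave. Fair PCA optimizes a max-min or Nash objective over given groups (Samadi et al., 2018; Tantipongpipat et al., 2019). With $N$ groups, its semidefinite relaxation can be rounded with $O(\sqrt N)$ extra dimensions. Here all $2^N$ groups are protected, and the overhead does not depend on $N$. Core notions also appear in federated learning, with rescaled utilities (Chaudhury et al., 2022), and in combining language models (Pyne and Verma, 2026).

**The core of public goods.** For divisible goods, personalized prices certify stability (Foley, 1970), and Kroer and Peters (2025) compute such prices under funding caps. For committees with monotone preferences, Jiang et al. (2020) show that the best multiplicative overhead lies between 2 and 32. Song and Nguyen (2026) lower 32 to 6.24. Treating directions as candidates, this gives the best previous bound we know for our question. The core of an approval election is nonempty (Becker et al., 2026), but subspace preferences are not approval preferences.

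**Techniques.** Our inner optimization is the log-determinant scaling of Barthe (1998) and Forster (2002). Theorem 3 resembles the trace bound of Gill and Massar (2000) in quantum estimation. Its first step borrows the heat-flow and entropy argument with which Gurel-Gurevich et al. (2026) sharpened the electrical-flow bound of Schild et al. (2018). We give that step in full. Proposition 1 adapts the two-triangle example from proportional clustering (Chen et al., 2019; Micha and Shah, 2020).

## 3 Problem Formulation

**Notation.** Matrices are real, projectors are orthogonal, and logarithms are natural. We write $d=d_1$ and $x_+=\max\{x,0\}$. Scalar functions act on symmetric matrices through their eigenvalues.

**Individual bias.** User $i\in[N]$ has a true update $\Delta\Theta_i^\star\in\mathbb R^{d\times d_2}$. Put $M_i=\Delta\Theta_i^\star\Delta\Theta_i^{\star\top}$, and for symmetric $X$ define
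$$b_i(X)=\operatorname{tr}\big(M_i(I-X)\big).$$
If $P$ projects onto the column space of $B$, then $b_i(P)=\min_W\|\Delta\Theta_i^\star-BW\|_F^2$. For $B=B^\diamond$ this is the bias of Liu et al. (2025). We allow arbitrary $M_i\succeq0$.

**Definition 1 (Stability).** A symmetric matrix $X$ is *$k$-stable* if every projector $Q\neq0$ satisfies
$$\big|\{i:\ b_i(Q)<b_i(X)\}\big|<\frac{\operatorname{rank}Q}{k}\,N .$$

We seek a $k$-stable projector of small rank.

## 4 Algorithm Design and Analysis

### 4.1 Algorithm: `Core-ShareLoRA`

Let $K$ be the least positive integer with $K\ge k+10+16\log(2K)$, and set
$$\kappa=k+2,\qquad A=4+16\log(2K),\qquad \delta=\frac1{2k(k+1)}.$$
If $K\ge d$, the identity is a solution, so we assume $K<d$. Let $B\in\mathbb R^{d\times K}$ have orthonormal columns $z_a$, let $I_K/K\preceq S\preceq I_K$, and let $t\in\mathbb R^N$. With weights $\alpha_i=e^{t_i}$ and $\Lambda=\sum_i\alpha_iM_i$, define
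$$\Psi(B,S,t)=\log\det(S+B^\top\Lambda B)-\operatorname{tr}S-\frac\kappa N\sum_it_i,\qquad V(B,S)=\min_t\Psi(B,S,t).$$
The convex minimization over $t$ gives every user the same leverage $\kappa/N$. The matrix $S$ acts as a dummy user who absorbs the remaining leverage $K-\kappa$. The algorithm ascends $V$ and then adds a few random columns.

> **Algorithm 1: `Core-ShareLoRA`.** Input: $M_1,\dots,M_N$, $k$, accuracy $\epsilon$, step size $\eta$.
>
> 1. Scale each nonzero $M_i$ to trace one, then add $\frac{\epsilon}{2d}I$ to every $M_i$. Start from any $B$ and $S=I$.
> 2. Compute the minimizing $t$. Replace $(B,S)$ by $(BO,O^\top SO)$, with $O$ orthogonal, so that $B^\top\Lambda B=\operatorname{diag}(\lambda_1\le\dots\le\lambda_K)$. Let $(q_\ell,\mu_\ell)$, with $\mu_1\ge\mu_2\ge\cdots$, be orthonormal eigenpairs of $\Lambda$ compressed to $\operatorname{span}(B)^\perp$. Put $S^\circ=\operatorname{diag}(\max\{1/K,1-\lambda_a\})$.
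> 3. Try $S\leftarrow S+\eta(S^\circ-S)$ and each rotation $z_a\leftarrow z_a\cos\eta\pm q_\ell\sin\eta$. If one of these moves raises $V$ by at least $\eta^3$, make it and return to line 2.
> 4. Round $X_+=\sum_\ell(1-1/\mu_\ell)_+\,q_\ell q_\ell^\top$ to a random projector $R$ by Lemma 2. Output $\hat P=BB^\top+R$.

### 4.2 Definitions

The analysis compares two quadratic forms on user weights.

**Definition 2 (Coupling forms).** Split the coordinates of $\mathbb R^m$ into blocks indexed by $\mathcal I$, with block projectors $E_i$. For $u\in\mathbb R^{\mathcal I}$ put $T_u=\sum_iu_iE_i$. For projectors $\Pi$, $F\preceq\Pi$ and $F'\preceq I-\Pi$, define
$$H(u)=\|\Pi T_u(I-\Pi)\|_F^2,\qquad H_0(u)=\|FT_uF'\|_F^2 .$$
The *relative trace* $\operatorname{tr}(H_0/H)$ is $\sum_\nu H_0(u^\nu)$, where $(u^\nu)$ is a maximal $H$-orthonormal family.

Since $H_0\le H$, both forms descend to the quotient by $\ker H$. Hence the relative trace does not depend on the family, and it is additive over $H$-orthogonal decompositions.

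### 4.3 Main Results

**Theorem 1 (Stable shared factors).** *For all $M_1,\dots,M_N\succeq0$ and every integer $k\ge1$, there is a $k$-stable projector of rank at most*
$$K+16(A+1)+8\log(2/\delta)+1=k+288\log k+O(1).\tag{1}$$

**Remark 1.** Taking $k=2j$ gives a factor with $2j+O(\log j)$ columns that a strict majority weakly prefers to any given factor with $j$ columns. The constants in (1) are not optimized, so the gain over $6.24k$ appears only for large $k$.

**Remark 2.** One might try to round a fractional solution so that almost no user loses anything. That approach cannot give (1). For users uniform on a high-dimensional sphere, $X=(k/d)I$ captures energy $k/d$ from each user, while any rank-$K$ projector captures about $\chi^2_K/d$. A constant fraction of users then loses unless $K-k\gg\sqrt k$.

**Theorem 2 (Computation).** *Let $\epsilon\in(0,1)$. For a suitable $\eta=1/\operatorname{poly}(N,d,1/\epsilon)$, Algorithm 1 uses $\operatorname{poly}(N,d,1/\epsilon)$ real operations and eigendecompositions, and $\operatorname{rank}\hat P$ is at most (1). With probability at least $1/2$, for every projector $Q\ne0$, fewer than $N\operatorname{rank}(Q)/k$ users satisfy $b_i(Q)<b_i(\hat P)-\epsilon\operatorname{tr}M_i$.*

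Both theorems rest on the following inequality. The trivial bound on its left side is $n^2$.

**Theorem 3 (Trace inequality).** *In Definition 2, suppose that $\operatorname{rank}\Pi=K$, that $\operatorname{rank}F=\operatorname{rank}F'=n$, and that $\operatorname{tr}(E_i\Pi)>0$ for all $i$. Then*
$$\operatorname{tr}(H_0/H)\le n\big(2+8\log(2K)\big).$$

**Proof Sketch of Theorem 1.** The proof has three steps.

In Step 1, first-order optimality shows that a maximizer of $V$ spans an invariant subspace of $\Lambda$. It would be stable if all omitted eigenvalues were at most 1. In general, $BB^\top+X_+$ is stable.

In Step 2, we use that the dummy user pushes the selected eigenvalues below 1 by a total of about $K-\kappa$. Rotating such a direction toward an omitted eigenvalue above 1 raises $V$, unless the reweighting of users cancels the gain. Theorem 3 limits the total cancellation, which yields $\operatorname{tr}X_+\le A+1$.

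In Step 3, we round only $X_+$, at a cost of $O(\log k)$ columns.

Stability depends only on how each user ranks subspaces, so it transfers to the RLHF objective. As in Liu et al. (2025), let user $i$ prefer $\tau_0$ to $\tau_1$ with probability $\Phi(r_i(\tau_0)-r_i(\tau_1))$. Here $\Phi$ is increasing, $\Phi(x)+\Phi(-x)=1$, and $\log\Phi$ is Lipschitz.

**Corollary 1 (Likelihood and accuracy).** *Let $r_\Theta(\tau)=\langle\Theta,\phi(\tau)\rangle$, with zero initialization. Suppose that for user $i$ the rows of $\phi(\tau_0)-\phi(\tau_1)$ are independent $\mathcal N(0,\Sigma_i)$ vectors, with $\Sigma_i\succ0$. Let each user score a factor $B$ by the supremum over $W$ of the expected log-likelihood of $BW$. Then there is a factor of width at most (1) such that, for every factor of width $j\geq 1$, fewer than $jN/k$ users score the latter strictly higher. The same factor has this property for prediction accuracy.*

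**Proposition 1 (Some overhead is necessary).** *For every $k\ge3$ there is an instance with $N=2k$ and $d_2=1$ that has no $k$-stable projector of rank at most $k$.*

**Remark 3 (Estimated updates).** The quantity $\sqrt{b_i(P)}$ is 1-Lipschitz in $\Delta\Theta_i^\star$. Suppose $P$ is $k$-stable for estimates with Frobenius errors $\epsilon_i$. Then for each $Q$ of rank $j\ge1$, fewer than $jN/k$ users have $\sqrt{b_i(Q)}<\sqrt{b_i(P)}-2\epsilon_i$.

## 5 Conclusion

For $k\ge3$, the worst-case number of extra columns needed to keep every group in a shared LoRA model lies between $1$ and $O(\log k)$. A polynomial-time local search attains the upper bound up to an additive error. Two questions remain open: whether a constant overhead suffices, and whether a stable factor can be learned from pooled comparisons without first estimating each user's update.

## References

- F. Barthe (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*
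- P. Becker, M. Greger, D. Peters (2026). Existence of the core in approval-based committee elections. arXiv:2609.11912.
- B. R. Chaudhury, L. Li, M. Kang, B. Li, R. Mehta (2022). Fairness in federated learning via core-stability. *NeurIPS*.
- X. Chen, B. Fain, L. Lyu, K. Munagala (2019). Proportionally fair clustering. *ICML*.
- D. Foley (1970). Lindahl's solution and the core of an economy with public goods. *Econometrica*.
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- R. Gill, S. Massar (2000). State estimation for large ensembles. *Phys. Rev. A*.
- O. Gurel-Gurevich, A. Nachmias, S. Sachdeva (2026). A tight bound on localization of electrical flows. Preprint.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Z. Jiang, K. Munagala, K. Wang (2020). Approximately stable committee selection. *STOC*.
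- C. Kroer, D. Peters (2025). Computing Lindahl equilibrium for public goods with and without funding caps. arXiv:2503.16414.
- R. Liu, P. Wang, D. Li, C. Shen, J. Yang (2025). A shared low-rank adaptation approach to personalized RLHF. arXiv:2503.19201.
- E. Micha, N. Shah (2020). Proportionally fair clustering revisited. *ICALP*.
- S. Pyne, P. Verma (2026). Approximating the core: algorithms, hardness, and applications to pluralistic alignment. arXiv:2612.10875.
- S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala (2018). The price of fair PCA: one extra dimension. *NeurIPS*.
- A. Schild, S. Rao, N. Srivastava (2018). Localization of electrical flows. *SODA*.
- H. Song, T. Nguyen (2026). Ordinal Lindahl equilibrium for voting. arXiv:2603.04312.
- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala (2019). Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*.

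# Supplementary Materials

## A Preliminary Lemmas

The first lemma is a matrix version of Foley's price argument.

**Lemma 1 (Certificate).** *Let $\alpha_i>0$, $\Lambda=\sum_i\alpha_iM_i\succ0$ and $L=\min\{I,\Lambda^{-1}\}$. If $\alpha_i\operatorname{tr}(M_i(L-I+X))\ge k'/N>0$ for all $i$, then $X$ is $k'$-stable.*

*Proof.* Let $Q$ have rank $j\ge1$, and let $Q'$ project onto $L^{1/2}\operatorname{range}(Q)$. Since $L\preceq I$, every vector $x$ satisfies
$$\|x-Qx\|\ge\|L^{1/2}(x-Qx)\|\ge\|(I-Q')L^{1/2}x\|.$$
Hence $b_i(Q)\ge\operatorname{tr}(M_iL)-\operatorname{tr}(Q'L^{1/2}M_iL^{1/2})$. So $b_i(Q)<b_i(X)$ implies
$$\alpha_i\operatorname{tr}(Q'L^{1/2}M_iL^{1/2})>k'/N.$$
The left sides are nonnegative, and their sum over all users is $\operatorname{tr}(Q'\min\{\Lambda,I\})\le j$. Thus fewer than $jN/k'$ users satisfy this inequality. ∎

**Lemma 2 (Rounding).** *Let $0\preceq X\preceq I$ and $\delta\in(0,1)$. There is a random projector $R$ with range inside that of $X$ and rank at most $16\operatorname{tr}X+8\log(2/\delta)+1$, such that $\Pr[\operatorname{tr}(MR)<\operatorname{tr}(MX)]\le\delta$ for each $M\succeq0$.*

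*Proof.* Let $R_1$ be the spectral projector of $X$ for eigenvalues above $1/16$. Put $\Sigma=X(I-R_1)$ and $r=\lceil16\operatorname{tr}\Sigma+8\log(2/\delta)\rceil$. Let $\Gamma=\Sigma^{1/2}\Xi$, where $\Xi$ is a $d\times r$ standard Gaussian matrix. Let $R_2$ project onto $\operatorname{range}\Gamma$, and set $R=R_1+R_2$. The rank bound follows from $\operatorname{rank}R_1\le16\operatorname{tr}(XR_1)$.

The Chevet–Gordon bound (Halko et al., 2011, Proposition 10.1) gives
$$\mathbb E\|\Gamma\|_2\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{r\|\Sigma\|_2}\le\sqrt r/2.$$
The norm $\|\Gamma\|_2$ is $\frac14$-Lipschitz in $\Xi$, so it exceeds $5\sqrt r/8$ with probability at most $e^{-r/8}$. Otherwise $\Gamma\Gamma^\top\preceq\frac{2r}5R_2$.

If $\operatorname{tr}(M\Sigma)>0$, the ratio $\xi=\operatorname{tr}(M\Gamma\Gamma^\top)/\operatorname{tr}(M\Sigma)$ is a convex combination of $\chi_r^2$ variables. Jensen's inequality gives $\mathbb Ee^{-3\xi/4}\le(5/2)^{-r/2}$. Therefore
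$$\Pr[\xi<2r/5]\le e^{3r/10}(5/2)^{-r/2}\le e^{-r/8}.$$
So $\operatorname{tr}(MR_2)\ge\operatorname{tr}(M\Sigma)$ except with probability $2e^{-r/8}\le\delta$. Finally, $R_1\succeq XR_1$. ∎

## B Proof of Theorem 3

Put $c_{ij}=\|E_i\Pi E_j\|_F^2$ and $\pi_i=\operatorname{tr}(E_i\Pi)$. Since $2H(u)=\|\Pi T_u-T_u\Pi\|_F^2$, we have
$$H(u)=\tfrac12\sum_{i,j}c_{ij}(u_i-u_j)^2=\operatorname{tr}(\Pi T_u^2)-\|\Pi T_u\Pi\|_F^2.\tag{2}$$
Thus $H$ is the form of a graph Laplacian, which we also denote by $H$.

**Step 1: The bound $\operatorname{tr}(H_0/H)\le2n\log|\mathcal I|$.** This step does not use $\pi_i>0$.

Choose $w_i>\operatorname{tr}(E_i(F+F'))$, and put $D=\operatorname{diag}(w)$ and $\bar w=\sum_iw_i$. Let $h\ge0$ satisfy $\sum_iw_ih_i=1$, and write $T=T_{\sqrt h}$. Then
$$FT_hF'=(FT)(\Pi TF')+\big(FT(I-\Pi)\big)(TF').$$
Both $\Pi TF'$ and $FT(I-\Pi)$ have squared Frobenius norm at most $H(\sqrt h)$. Also $\|FT\|_F^2+\|TF'\|_F^2\le1$. Hence
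$$H_0(h)\le\big(\|FT\|_F+\|TF'\|_F\big)^2H(\sqrt h)\le2H(\sqrt h).\tag{3}$$

For $v\in\mathcal I$, consider the heat flow $h^v(s)=e^{-sD^{-1}H}D^{-1}e_v$. It preserves $\sum_iw_ih_i=1$. For $s>0$ it is positive on the connected component of $v$ and zero elsewhere. Its entropy $\mathcal E(s)=\sum_iw_ih_i\log h_i$ starts at $-\log w_v$, and is at least $-\log\bar w$ by Jensen's inequality.

We use $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ and (3). Summing over the component of $v$,
$$-\mathcal E'(s)=\tfrac12\sum_{i,j}c_{ij}(h_i-h_j)(\log h_i-\log h_j)\ge4H(\sqrt h)\ge2H_0(h).$$
Therefore
$$2\int_0^\infty H_0(h^v(s))\,ds\le\log(\bar w/w_v).\tag{4}$$

Take a $D$-orthonormal basis with $H\psi_\nu=\omega_\nu D\psi_\nu$. Then $h^v(s)=\sum_\nu e^{-s\omega_\nu}\psi_\nu(v)\psi_\nu$, and so
$$\sum_vw_vH_0(h^v(s))=\sum_\nu e^{-2s\omega_\nu}H_0(\psi_\nu).$$
Terms with $\omega_\nu=0$ vanish because $H_0\le H$. Integrating and applying (4),
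$$\operatorname{tr}(H_0/H)=\sum_{\omega_\nu>0}\frac{H_0(\psi_\nu)}{\omega_\nu}\le\sum_vw_v\log\frac{\bar w}{w_v}\le\bar w\log|\mathcal I|.$$
Now let $\bar w\downarrow2n$.

**Step 2: All but $2K$ modes contribute at most $2n$.** Diagonalize the nonnegative form $\|\Pi T_u\Pi\|_F^2$ relative to $\sum_i\pi_iu_i^2=\operatorname{tr}(\Pi T_u^2)$. Its eigenvalues sum to
$$\sum_i\frac{\|\Pi E_i\Pi\|_F^2}{\pi_i}\le\sum_i\pi_i=K.$$
Let $\mathcal L$ be spanned by the eigenvectors with eigenvalue above $1/2$, and $\mathcal L'$ by the others. Then $\dim\mathcal L\le2K$. Also $\mathbf 1\in\mathcal L$, because $H\mathbf 1=0$.

By (2), the two spaces are $H$-orthogonal, and $H(u)\ge\frac12\sum_i\pi_iu_i^2$ on $\mathcal L'$. So $\mathcal L'$ contributes at most
$$2\sum_i\frac{H_0(e_i)}{\pi_i}\le2\sum_i\frac{\operatorname{tr}(E_iF)\operatorname{tr}(E_iF')}{\pi_i}\le2n.$$

**Step 3: The remaining modes can be carried by $(2K)^4$ blocks.** Let the columns of $U$ be an orthonormal basis of $\operatorname{range}(\Pi+F')$. There are $K+n\le2K$ of them. Let $(u^\nu)$ be a basis of $\mathcal L$. The arrays
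$$\zeta_i=\big(u^\nu_i\,u^{\nu'}_i\,U^\top E_iU\big)_{\nu,\nu'}$$
lie in a space of dimension at most $(2K)^4$. By Carathéodory's theorem for cones, $\sum_i\zeta_i=\sum_i\rho_i\zeta_i$ for some $\rho\ge0$ with at most $(2K)^4$ nonzero entries.

Put $J=T_{\sqrt\rho}$. Since $\mathbf 1\in\mathcal L$,
$$U^\top JT_u^pJU=U^\top T_u^pU\qquad(u\in\mathcal L,\ p=0,1,2).$$
The case $p=0$ says that $J$ is an isometry on $\operatorname{range}U$. So $J\Pi J$, $JFJ$ and $JF'J$ are projectors as in Definition 2, with the same ranks, supported on at most $(2K)^4$ blocks. By (2) and the cases $p=1,2$, their coupling forms agree with $H$ and $H_0$ on $\mathcal L$. Step 1 bounds the contribution of $\mathcal L$ by $8n\log(2K)$. Adding the bound of Step 2 completes the proof. ∎

## C Deferred Proofs in Section 4.3

### C.1 Local analysis of the potential

In this subsection $M_i\succ0$ for all $i$. Given $(B,S,t)$, put $C=B^\top\Lambda B$ and $G=(S+C)^{-1}$. Define matrices with column blocks $0,1,\dots,N$ by
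$$Y=\big[0_{d\times K},\ (\alpha_1M_1)^{1/2},\dots,(\alpha_NM_N)^{1/2}\big],\qquad Z=B^\top Y+\big[S^{1/2},0,\dots,0\big].$$
Then $YY^\top=\Lambda$ and $ZZ^\top=G^{-1}$. So $\Pi=Z^\top GZ$ is a projector of rank $K$, with block traces
$$\pi_0=\operatorname{tr}(SG)>0,\qquad\pi_i=\alpha_i\operatorname{tr}(GB^\top M_iB)>0 .$$

Extend $u\in\mathbb R^N$ by $u_0=0$. Replacing $t$ by $t+u$ turns the determinant in $\Psi$ into $\det(Ze^{T_u}Z^\top)$. Differentiating and using (2) gives
$$\partial_{t_i}\Psi=\pi_i-\frac\kappa N,\qquad\nabla_t^2\Psi[u,u]=H(u)\ge\sum_{i\ge1}c_{0i}u_i^2,\tag{5}$$
where $c_{0i}=\alpha_i\operatorname{tr}(SGB^\top M_iBG)>0$. With $\bar t=\max_it_i$, we also have
$$\Psi\ge K\bar t_+-\kappa\bar t+\frac\kappa N\sum_i(\bar t-t_i)-O(1),$$
which is coercive because $0<\kappa<K$. So the minimizer in $t$ exists and is unique. By the implicit function theorem $V$ is smooth, and its gradient is the partial gradient of $\Psi$ at that minimizer.

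Use the notation $z_a,\lambda_a,q_\ell,\mu_\ell,S^\circ,X_+$ of Algorithm 1, now for arbitrary $t$. Call $(B,S,t)$ *aligned* if $\Lambda z_a=\lambda_az_a$ for all $a$ and $S=S^\circ$.

Let $f(\theta,u)=\Psi(B_\theta,S,t+u)$, where $B_\theta$ replaces $z_a$ by $z_a\cos\theta+q_\ell\sin\theta$. At $(\theta,u)=(0,0)$, define
$$\sigma_{a\ell}=f_{\theta\theta}-f_{\theta u}f_{uu}^{-1}f_{u\theta}.$$
When $t$ is the minimizer, $\sigma_{a\ell}$ is the second derivative of $V$ along this rotation.

**Lemma 3.** *Suppose that $(B,S,t)$ is aligned, that $|N\pi_i-\kappa|\le1$ for all $i\in[N]$, and that $\sigma_{a\ell}\le2G_{aa}\mu_\ell/K$ for all $a,\ell$. Then the projector $\hat P=BB^\top+R$ of line 4 has rank at most (1), and it is $k$-stable with probability at least $1/2$.*

*Proof.* **Step 1: A fractional solution.** Alignment gives
$$G=\operatorname{diag}\big(1/\max\{1,\lambda_a+1/K\}\big)\preceq\min\{I,C^{-1}\}.$$
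For $X=BB^\top+X_+$ and $L=\min\{I,\Lambda^{-1}\}$, it follows that
$$L-I+X=B\min\{I,C^{-1}\}B^\top\succeq BGB^\top .$$
Since $\pi_i\ge(k+1)/N$, Lemma 1 shows that $X$ is $(k+1)$-stable.

**Step 2: Bounding $\operatorname{tr}X_+$.** The block traces sum to $K$, so $\pi_0\ge K-\kappa-1$. On the other hand, $\pi_0\le\operatorname{tr}S\le1+\sum_a(1-\lambda_a)_+$. Hence
$$\sum_a(1-\lambda_a)_+\ge K-\kappa-2\ge A+2.\tag{6}$$

The vectors $x_a=\sqrt{G_{aa}}\,Z^\top e_a$ and $y_\ell=Y^\top q_\ell/\sqrt{\mu_\ell}$ together form an orthonormal family, and $\Pi=\sum_ax_ax_a^\top$. By alignment,
$$B_\theta^\top\Lambda B_\theta=C+(\mu_\ell-\lambda_a)\sin^2\theta\;e_ae_a^\top .$$
Thus $f_{\theta\theta}=2G_{aa}(\mu_\ell-\lambda_a)$, and $G_\theta:=(S+B_\theta^\top\Lambda B_\theta)^{-1}=G+O(\theta^2)$.

The derivative of $f$ in the direction $u$ is $\operatorname{tr}(G_\theta B_\theta^\top YT_uY^\top B_\theta)-\frac\kappa N\sum_iu_i$. Therefore
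$$f_{\theta u}[u]=2G_{aa}\,z_a^\top YT_uY^\top q_\ell=2\sqrt{G_{aa}\mu_\ell}\;x_a^\top T_uy_\ell .$$
Take an $H$-orthonormal basis $(u^\nu)$ of $\{u:u_0=0\}$, and put $\gamma_{a\ell}=\sum_\nu(x_a^\top T_{u^\nu}y_\ell)^2$. By (5),
$$\sigma_{a\ell}=2G_{aa}\mu_\ell\big(1-\lambda_a/\mu_\ell-2\gamma_{a\ell}\big).$$
The hypothesis on $\sigma_{a\ell}$ now reads
$$1-\lambda_a/\mu_\ell\le2\gamma_{a\ell}+1/K.\tag{7}$$

Let $n$ be the smaller of $|\{a:\lambda_a<1\}|$ and $|\{\ell:\mu_\ell>1\}|$. The first count is positive by (6), so $n=0$ implies $X_+=0$. If $n\ge1$, apply Theorem 3 with $F=\sum_{a\le n}x_ax_a^\top$ and $F'=\sum_{\ell\le n}y_\ell y_\ell^\top$. It gives $\sum_{a,\ell\le n}\gamma_{a\ell}\le nA/2$. Summing (7) and using $n\le K$,
$$\sum_{a,\ell\le n}(1-\lambda_a/\mu_\ell)\le n(A+1).$$
Each summand is at least $\max\{1-\lambda_a,\,1-1/\mu_\ell\}$. Consequently
$$\sum_{a\le n}(1-\lambda_a)\le A+1,\qquad\sum_{\ell\le n}(1-1/\mu_\ell)\le A+1 .$$
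By (6), the first sum omits some $\lambda_a<1$. So $n$ counts all $\mu_\ell>1$, and the second sum equals $\operatorname{tr}X_+$. In both cases $\operatorname{tr}X_+\le A+1$.

**Step 3: Rounding.** Lemma 2 gives the rank bound. The range of $R$ is orthogonal to $B$, so $\hat P$ is a projector. By Markov's inequality, with probability at least $1/2$ at most $2\delta N$ users have $b_i(\hat P)>b_i(X)$. On this event, the number of users who strictly prefer a given rank-$j$ projector to $\hat P$ is less than
$$\frac{jN}{k+1}+\frac N{k(k+1)}\le\frac{jN}k.\qquad∎$$

### C.2 Proof of Theorem 1

First let all $M_i\succ0$. Maximize the continuous function $V$ over its compact domain, and let $t$ be the inner minimizer. By (5), $\pi_i=\kappa/N$ for all $i\in[N]$.

Stationarity in $B$ gives $(I-BB^\top)\Lambda BG=0$, so $\operatorname{span}B$ is invariant under $\Lambda$. The change of basis in line 2 leaves $\Psi$ unchanged, and after it the columns of $B$ are eigenvectors.

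Next, $S$ satisfies the first-order condition for maximizing the strictly concave function
$$g(S')=\log\det(S'+C)-\operatorname{tr}S'$$
over $I/K\preceq S'\preceq I$. So does $S^\circ$. Indeed, $\nabla g(S^\circ)$ is diagonal and nonpositive, and it vanishes wherever $S^\circ_{aa}>1/K$. Hence $S=S^\circ$, and the triple is aligned. Finally, $\sigma_{a\ell}\le0$ at a maximum, so Lemma 3 applies.

For general $M_i\succeq0$, apply this to $M_i+\epsilon I$, and let the resulting projectors converge to $P$ along a sequence $\epsilon\to0$. For fixed $Q$, every strict inequality $b_i(Q)<b_i(P)$ eventually holds in the perturbed instances too. Hence $P$ is $k$-stable. ∎

### C.3 Proof of Theorem 2

Write $O^*(\cdot)$ to hide factors that are polynomial in $N,d,1/\epsilon$ and independent of $\eta$. After line 1 we have $\epsilon'I\preceq M_i\preceq2I$, where $\epsilon'=\epsilon/(2d)$.

**Step 1: Running time.** At the inner minimizer, $\pi_i=\kappa/N$ and $G\preceq KI$, so $\alpha_i\ge\kappa/(2NK^2)$. Also
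$$1\le K-\kappa=\operatorname{tr}(SG)\le K/(\epsilon'\alpha_i),$$
so $\alpha_i\le K/\epsilon'$. On this box of weights, the norms of $\Lambda^{\pm1}$ and $G^{\pm1}$ and the numbers $1/c_{0i}$ are $O^*(1)$. By (5), so are the norms of $(\nabla_t^2\Psi)^{\pm1}$.

Implicit differentiation now shows that $V$ and its first three derivatives are $O^*(1)$ on the domain. Projected gradient descent on the box computes $t$ and $V$ to accuracy $\eta^3/4$ in $O^*(\log(1/\eta))$ steps. Each accepted move raises the true value of $V$ by at least $\eta^3/2$. So there are $O^*(\eta^{-3})$ iterations.

**Step 2: Approximate optimality.** At termination no move raises $V$ by $2\eta^3$. Apply Taylor's theorem to each rotation, with both signs. The first derivative of $V$ along it is $O^*(\eta)$, and the second derivative is at most $O^*(\eta)$. At the computed $t$ this gives
$$|e_a^\top GB^\top\Lambda q_\ell|=O^*(\eta),\qquad\sigma_{a\ell}\le O^*(\eta).$$
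The move of $S$ gives $\langle\nabla g(S),S^\circ-S\rangle\le O^*(\eta)$. The function $g$ is $(1+\|C\|_2)^{-2}$-strongly concave with maximizer $S^\circ$. Hence $\|S-S^\circ\|_F=O^*(\sqrt\eta)$.

**Step 3: A nearby aligned instance.** Put $P=BB^\top$ and
$$M_i'=M_i-\frac{P\Lambda(I-P)+(I-P)\Lambda P}{N\alpha_i}.$$
By Step 2, $\|M_i'-M_i\|_2=O^*(\eta)$, which is at most $\epsilon'/2$ for small $\eta$. For the instance $(M_i')$, the triple $(B,S^\circ,t)$ is aligned and has the same $X_+$.

By the bounds of Step 1, $\pi_i$ and $\sigma_{a\ell}$ are $O^*(1)$-Lipschitz in $S$ and the $M_i$ on this range. So the new triple satisfies $|N\pi_i-\kappa|=O^*(\sqrt\eta)$ and $\sigma_{a\ell}\le O^*(\sqrt\eta)$. Since $1/(G_{aa}\mu_\ell)=O^*(1)$, an inverse-polynomial $\eta$ meets the hypotheses of Lemma 3.

Thus $\hat P$ has the stated rank and is $k$-stable for $(M_i')$ with probability at least $1/2$. Returning to the normalized input changes $\operatorname{tr}(M_i(\hat P-Q))$ by at most $d\cdot\frac32\epsilon'<\epsilon$. Undoing the normalization gives the claim, since users with zero input never strictly prefer any projector. ∎

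### C.4 Proof of Corollary 1

Apply Theorem 1 to $M_i=\Delta\Theta_i^\star\Sigma_i\Delta\Theta_i^{\star\top}$. Let $s^\star$ and $s$ be the true and fitted reward differences, which are centered and jointly Gaussian. Breaking ties at random, the expected log-likelihood and the accuracy are
$$\mathbb E\log\Phi(-s)+\mathbb E\Big[\Phi(s^\star)\log\frac{\Phi(s)}{\Phi(-s)}\Big]\qquad\text{and}\qquad\tfrac12+\mathbb E[\Phi(s^\star)\operatorname{sign}s].$$
By Slepian's inequality, for fixed variances and nondecreasing $g_1,g_2$, the expectation $\mathbb E[g_1(s^\star)g_2(s)]$ is nondecreasing in the covariance.

Let $P$ project onto $\operatorname{span}B$. Among updates $BW$ with $\operatorname{Var}s=v$, the largest covariance is $\sqrt{v\operatorname{tr}(PM_i)}$, by Cauchy–Schwarz. Taking the supremum over $v$, both scores are nonincreasing functions of $b_i(P)$. A strictly higher score therefore requires a strictly smaller bias. ∎

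### C.5 Proof of Proposition 1

Let $\Gamma$ be the direct sum of two copies of $2I_3+\mathbf 1\mathbf 1^\top$. Six users have the columns of $\Gamma^{1/2}$ as updates. Add $k-3$ pairs of identical users, each pair on a new orthogonal axis.

Since $N/k=2$, stability forbids any line that two users strictly prefer. So a $k$-stable projector of rank at most $k$ contains every new axis. What remains is a projector $P$ of rank at most 3 on $\mathbb R^6$.

Let $\varphi_i$ be the angle between user $i$ and $\operatorname{range}P$, so that $b_i=3\sin^2\varphi_i$. Two users in the same triple make the angle $\omega=\arccos\frac13$. We claim that $\varphi_i+\varphi_j\le\omega$ for such a pair. This is automatic if one angle is zero. Otherwise, a violation would give a line between the two users that both strictly prefer.

If all angles in a triple are at most $\omega/2$, then each $b_i\le1$. If not, the largest is $(\omega+y)/2$ with $0<y\le\omega$, and the other two are at most $(\omega-y)/2$. The biases in the triple then sum to at most
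$$\tfrac32\big(3-\cos y-\sin\omega\sin y\big)<\tfrac32\big(3-\cos^2y-\sin^2y\big)=3.$$
Hence $\sum_{i\le6}b_i\le6$, with equality only if every $b_i=1$.

The eigenvalues of $\Gamma$ are $5,5,2,2,2,2$, so $\sum_{i\le6}b_i=\operatorname{tr}(\Gamma(I-P))\ge6$. Equality forces $\operatorname{range}P$ to be spanned by the indicators of the two triples and a unit vector $z$ orthogonal to both. Then $b_i=2(\frac23-z_i^2)$, and $b_i=1$ gives $z_i=\pm1/\sqrt6$ for all $i$. Three such numbers cannot sum to zero, a contradiction. ∎
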